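# The Least Cramér–von Mises Risk of the Conditional Empirical Distribution for Missing at Random Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for conditional empirical processes of ergodic data with responses missing at random (MAR) have the rate $N^{-1/2}$, where $N$ is the local sample size. We determine how far this rate can be improved when MAR is imposed, as is customary, on one record at a time. We consider independent complete data, a real continuous response, the uniform kernel and negligible bias. The missingness mechanism is stationary, ergodic and non-anticipating, and it observes each response with probability $p$ given the past and the covariate. Over these mechanisms, the least Cramér–von Mises risk, averaged over a short range of sample sizes, is asymptotic to $\pi^{-1}\exp\{\Phi^{-1}(p)^2\}(\log N/N)^2$. Without averaging, the order is the same. A single mechanism attains the bound along a subsequence. For decreasing kernels, it yields a limiting variance smaller than the published one. As an application, we obtain the exact asymptotics of the mean square discrepancy of online thinning on an interval with a fixed retention probability.

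**Keywords:** conditional empirical process; missing at random; ergodic functional data; exact constant; Gaussian isoperimetric function; online thinning

**MSC:** 62G20; 62G30; 62D10; 60G10; 11K38

## 1. Introduction

The conditional empirical process was studied in Ref. [1] for independent data and, with an index class of sets, in Ref. [2] for mixing data. The authors of [3] developed kernel regression for functional ergodic data, and missing responses were added in Ref. [4]. Bouzebda, Souddi and Madani [5] combined these directions. They state a Gaussian limit at the rate $N^{-1/2}$, where $N$ is the expected number of covariates in the smoothing window, and derive confidence intervals from it.

Their MAR assumption concerns a single record $(X_i,Y_i,\delta_i)$, whereas the original definition [6] concerns the whole pattern of missing values; see also Ref. [7]. For ergodic data, the difference matters. The decision to observe a response may depend jointly on that response and on the past, while being independent of each separately. Missingness can then correct the fluctuations of the sample.

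This possibility connects Ref. [5] with online thinning, in which uniform points are kept or rejected as they arrive. On an interval, the authors of [8] obtained a Kolmogorov discrepancy of $O(\log^3N)$, which was improved to $O(\log^2N)$ in Ref. [9]. For the two-sample problem, we refer to Ref. [10] and to the sharp orders in Ref. [11], and for the related colouring problem to Refs. [12,13]. Roth's theorem [14] implies that some initial segment of any $N$ points has $L^2$ discrepancy at least $c\sqrt{\log N}$. These results give orders of magnitude. We are not aware of an exact asymptotic constant for online thinning on an interval.

Our objective is the exact constant, under Cramér–von Mises loss, both for online thinning and for a class of missingness mechanisms allowed in Ref. [5]. The constant involves the Gaussian isoperimetric function, whose role in the maximal variation of bounded martingales was found by Mertens and Zamir [15] and explained by De Meyer [16]. Our proofs use their idea, with spatial scale in place of time. They also draw on Roth's orthogonal functions, the linear feedback of Ref. [17], the sign feedback of Ref. [8] and the pathwise Itô formula of Ref. [18].

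Section 2 describes the model. Section 3 gives the lower bound and the matching example, and Section 3.1 discusses the bandwidth. Section 4 treats online thinning, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2. The Conditional Empirical Distribution and Its Risk

Let $X$ take values in a semi-metric space $(\mathcal E,d_{\mathcal E})$, and let $Y$ be real, with conditional distribution function $F(\cdot\mid X)$. The law of $(X,Y)$, a point $x\in\mathcal E$ and a number $p\in(0,1)$ are fixed. For bandwidths $h_n$, write

$$B_i=\mathbb 1\{d_{\mathcal E}(x,X_i)\le h_n\},\qquad \phi_n=\mathbb P(B_1=1),\qquad N=n\phi_n .$$

For half-lines, the uniform kernel, bandwidth $h_n$ and sample size $m$, the estimator of Ref. [5] is

$$\widehat F_{m,n}(y\mid x)=\frac{\sum_{i\le m}\delta_iB_i\mathbb 1\{Y_i\le y\}}{\sum_{i\le m}\delta_iB_i},\qquad 0/0=0,$$

where $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. Its risk and locally averaged risk are

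$$R_n(m)=\mathbb E\int\big(\widehat F_{m,n}(y\mid x)-F(y\mid x)\big)^2F(dy\mid x),\qquad \overline R_n=\frac1{\Delta_n}\sum_{n\le m<n+\Delta_n}R_n(m).$$

Here, $\Delta_n$ are positive integers with $\Delta_n=o(n)$ and $\log(n/\Delta_n)=o(\log N)$. One choice is $\Delta_n=\lceil n/\log N\rceil$.

### 2.1. Assumptions and Notation

Let $\mathfrak F_i=\sigma((X_j,Y_j,\delta_j):j\le i)$. We denote by $\mathfrak M_p$ the class of stationary ergodic sequences $(X_i,Y_i,\delta_i)_{i\in\mathbb Z}$, called mechanisms, that satisfy the following conditions.

**(M1)** $(X_i,Y_i)$ has the law of $(X,Y)$ and is independent of $\mathfrak F_{i-1}$.

**(M2)** $\mathbb P(\delta_i=1\mid\mathfrak F_{i-1},X_i)=p$.

**(M3)** $\mathbb P(\delta_i=1\mid X_i,Y_i)=p$.

The remaining assumptions concern the marginal law and the bandwidth.

**(C1)** Each $F(\cdot\mid x')$ is continuous. There are $\eta,\beta>0$ such that $\sup_y|F(y\mid x')-F(y\mid x)|\le\eta\,d_{\mathcal E}(x,x')^\beta$ for $x'$ near $x$.

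**(C2)** $\mathbb P(d_{\mathcal E}(x,X)=0)=0$, $h_n\to0$ and $N\to\infty$.

**(C3)** $Nh_n^\beta=o(\log N)$.

With $\Phi$ the standard normal distribution function, set

$$q=1-p,\qquad z_p=\Phi^{-1}(p),\qquad I_p=\Phi'(z_p),\qquad c_p=\frac1{2\pi^2I_p^2}=\frac{e^{z_p^2}}{\pi}.$$

### 2.2. Comments on the Assumptions

Condition (M3) is the MAR assumption of Ref. [5] with a constant observation probability. Condition (M1) implies the Markov-type hypothesis (H3)(i) of that paper. It also reduces the small ball hypothesis (H1) to a statement about the law of $X$. Condition (M2) is an additional requirement, which makes the $\delta_i$ independent Bernoulli variables. It strengthens our example, and it is used in our lower bound.

Condition (C3) makes the bias negligible at the scale $\log N/N$. No particular form of the small ball probability is needed. Averaging over sample sizes prevents a mechanism from being tuned to one exact value of $n$.

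## 3. Main Results

If the $\delta_i$ are independent of all the complete data, then $R_n(n)\sim1/(6pN)$. The first result limits the improvement that any other mechanism can bring.

**Theorem 1 (Lower bound).** *Under (C1)–(C3),*

$$\liminf_{n\to\infty}\frac{N^2}{\log^2N}\inf_{\mathfrak M_p}\overline R_n\ge c_p,\qquad \liminf_{n\to\infty}\frac{N^2}{\log^2N}\inf_{\mathfrak M_p}R_n(n)\ge\frac{p^2}{64\pi^2}.$$

**Theorem 2 (Attainment).** *Assume (C1)–(C3). For every infinite set of positive integers, there are a sequence $(n_k)$ in that set and one mechanism in $\mathfrak M_p$ such that, along $n=n_k\to\infty$,*

$$\limsup\frac{N^2}{\log^2N}\max_{n\le m<n+\Delta_n}R_n(m)\le c_p.$$

Since the infinite set is arbitrary, the two theorems give the following.

**Corollary 1.** *Under (C1)–(C3), as $n\to\infty$,*

$$\inf_{\mathfrak M_p}\overline R_n\sim\frac{e^{z_p^2}}{\pi}\Big(\frac{\log N}{N}\Big)^2,\qquad \inf_{\mathfrak M_p}R_n(n)\asymp\Big(\frac{\log N}N\Big)^2.$$

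**Remark 1.** The constant is unchanged when $p$ is replaced by $1-p$. Its minimum, $1/\pi$, occurs when half of the responses are missing.

Ref. [5] requires a strictly decreasing kernel $K$ on $[0,1]$ with $K(1)>0$. Let $\widehat F^K_n$ be the estimator at sample size $n$ with $B_i$ replaced by $W_i=B_iK(d_{\mathcal E}(x,X_i)/h_n)$. Under the hypotheses of that paper, $\mathbb E(W_1^j\mid B_1=1)$ tends to a constant $M_j$ for $j=1,2$.

**Corollary 2.** *Assume (C1), (C2) and $\sqrt N h_n^\beta\to0$. Let $K$ be bounded above and away from zero on $[0,1]$, and suppose that the limits $M_1,M_2$ exist. There are a mechanism in $\mathfrak M_p$ and a subsequence along which, for each $y$ and $u=F(y\mid x)$,*

$$\sqrt{pN}\,\big(\widehat F^K_n(y\mid x)-u\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\Big(\frac{M_2}{M_1^2}-1\Big)u(1-u)\Big).$$

**Remark 2.** Corollary 1 of Ref. [5] is based on the variance $(M_2/M_1^2)u(1-u)$, so it needs a further assumption. The proof of Lemma A3 there treats $\delta_i$ and $Y_i$ as independent given $(\mathfrak F_{i-1},X_i)$. This sequential form of MAR does not follow from (M1)–(M3), and assuming it excludes our example. For small ball probabilities of exponential type, $M_j=K(1)^j$, and the limit in Corollary 2 is degenerate.

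### 3.1. The Choice of the Bandwidth

Suppose that the ball of radius $h$ has probability of order $h^\nu$. Then $h_n=n^{-1/(\beta+\nu)}$ satisfies (C3), and the least root risk at this bandwidth has order $n^{-\beta/(\beta+\nu)}\log n$. The classical rate is $n^{-\beta/(2\beta+\nu)}$. There is no conflict with minimax theory, because the mechanism depends on $F$, although the estimator does not.

## 4. Application to Online Thinning

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. A *$p$-rule* keeps $U_t$, setting $\delta_t=1$, with probability $a_t(U_t)$. The function $a_t:[0,1]\to[0,1]$ is determined by the past, and $\int_0^1a_t=p$. Unlike in Refs. [8,9], consecutive rejections are allowed.

**Theorem 3.** *For every $p\in(0,1)$, as the integer $N$ tends to infinity,*

$$\inf_{p\text{-rules}}\ \max_{t\le N}\ \mathbb E\int_0^1\Big(\sum_{i\le t}\delta_i\big(\mathbb 1\{U_i\le u\}-u\big)\Big)^2du\ \sim\ \frac{p^2e^{z_p^2}}{2\pi}\log^2N .$$

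Thus, thinning random points in this way costs a factor of order $\sqrt{\log N}$ over Roth's bound.

## 5. Concluding Remarks

Record-by-record MAR does not determine the rate of the conditional empirical process. In the class $\mathfrak M_p$, with the uniform kernel and negligible bias, the best rate is $\log N/N$, and the locally averaged risk has the exact constant $c_p$.

At one prescribed sample size, we have determined only the order. We have not shown that one mechanism can be optimal for all the bandwidths $h_n$ simultaneously. Exact constants for other kernels, multivariate responses and the supremum norm also lie outside our results.

## Appendix A

Put $U_i=F(Y_i\mid X_i)$. By (C1) and (M1), $U_i$ is uniform and independent of $(\mathfrak F_{i-1},X_i)$. Write

$$\zeta_i(u)=B_i\delta_i(\mathbb 1\{U_i\le u\}-u),\qquad Z_m=\sum_{i=1}^m\zeta_i,\qquad L(H)=\frac{p\log H}{2\pi I_p}.$$

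For $p$-rules, we use the same notation with $B_i=1$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$. Note that $2L(N)^2=p^2c_p\log^2N$.

By (M1) and (M2), given the past of $(B,U,\delta)$ and with $\phi=\phi_n$,

$$\mathbb P(B_t\delta_t=1,\ U_t\in du\mid\text{past})=\phi\,a_t(u)\,du,\qquad 0\le a_t\le1,\qquad\int_0^1a_t=p.\tag{A1}$$

**Lemma A1.** *Under (C1)–(C3), uniformly over $\mathfrak M_p$ and $n\le m<n+\Delta_n$,*

$$pN\sqrt{R_n(m)}=(1+o(1))\|Z_m\|_*+o(\log N).$$

**Proof of Lemma A1.** The denominator $D_m=\sum_{i\le m}B_i\delta_i$ is binomial with mean $pN(1+o(1))$. Its relative deviation exceeds $N^{-1/4}$ with probability at most $2e^{-c\sqrt N}$. This event contributes $o(1)$ to both sides, because the loss is at most $1$ and $\|Z_m\|\le D_m$.

For $u=F(y\mid x)$ and $B_i=1$, condition (C1) gives

$$|\mathbb 1\{Y_i\le y\}-\mathbb 1\{U_i\le u\}|\le\mathbb 1\{|U_i-u|\le\eta h_n^\beta\}.$$

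The sum of the right-hand sides over such $i\le m$ is binomial with mean $O(Nh_n^\beta)$. Its second moment is therefore $o(\log^2N)$. Finally, $u$ is uniform under $F(dy\mid x)$. $\square$

Fix an integer $M\ge2$. The *cells of level $j$* are the $M^j$ consecutive intervals of length $M^{-j}$ in $[0,1]$. For a function $f$ on $[0,1]$ and a cell $J$, let $f_J(u)=f((u-\inf J)/|J|)\mathbb 1_J(u)$. For $1\le k<M$, let $e_k$ equal $\sqrt2\cos(\pi k(i-\frac12)/M)$ on the $i$th cell of level one, and let $\psi_k(u)=\int_0^ue_k$.

**Lemma A2.** *(i) The $e_k$ form an orthonormal basis of the mean-zero functions that are constant on cells of level one. The $\psi_k$ are orthogonal, and $\lambda_k=\|\psi_k\|$ decreases in $k$. Moreover,*

$$\lambda_k=\frac{1+O(k^2/M^2)}{\pi k},\qquad \Lambda:=\sum_{k<M}\lambda_k=\frac{\log M}\pi+O(1).$$

*(ii) If $f$ is affine on cells of level $i+1$ and $g$ has mean zero on cells of level $j>i$, then $|\langle f,g\rangle|\le M^{i+1-j}\|f\|\|g\|$. Consequently, $\|\sum_jf_j\|^2\le5\sum_j\|f_j\|^2$ if each $f_j$ has mean zero on cells of level $j$ and is affine on cells of level $j+1$.*

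**Proof of Lemma A2.** The $e_k$ are the discrete cosine basis, and $\psi_k(i/M)=\sqrt2\sin(\pi ki/M)/(2M\sin(\pi k/2M))$. The Gram matrix of the hat functions on this grid is $M^{-1}\operatorname{tridiag}(\frac16,\frac23,\frac16)$, which is diagonalized by sines. Hence the $\psi_k$ are orthogonal, with

$$\lambda_k^2=\frac{2+\cos(\pi k/M)}{12M^2\sin^2(\pi k/2M)}.$$

This proves (i). For (ii), subtract from $f$ its means on cells of level $j$. The inner product is unchanged, and the remainder has norm at most $M^{i+1-j}\|f\|$. The last assertion follows from $1+2\sum_{r\ge0}M^{-r}\le5$. $\square$

**Lemma A3.** *Let $(B_t,U_t,\delta_t)_{t\in\mathbb Z}$ be stationary and satisfy (A1), with $0<\phi\le1$. For $0<\rho<1$, put $S_t=\sum_{i\ge0}\rho^i\zeta_{t-i}$ and $H=\phi/(1-\rho)$. As $H\to\infty$, uniformly over such sequences,*

$$\|S_0\|_*\ge(1-o(1))L(H).$$

**Proof of Lemma A3.** Fix an integer $d>1/p$ and then a large $M$. Constants may depend on $p,d,M$. Let $\ell$ be the largest integer with $\ell^2M^\ell\le H$, so that $\ell\sim\log H/\log M$. Sums over $J$ run over all cells of levels $0,\dots,\ell-1$. We may assume that $\|S_0\|_*\le L(H)\le C\ell$.

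*Step 1: test functions.* Let $k_0=\lfloor M/\log M\rfloor$. Consider the functions in the span of $\psi_1,\dots,\psi_{k_0+2}$ that are orthogonal to all affine functions. By the min–max principle, this space contains orthonormal $f_1,\dots,f_{k_0}$ with orthogonal derivatives and $\|f_k'\|\le1/\lambda_{k+2}$.

Group these functions into vectors $f^b=(f_{(b-1)d+1},\dots,f_{bd})$, for $b\le k_0/d$. Set

$$\omega_b=1/\lambda_{bd+2},\qquad\Omega=\sum_b\omega_b^{-1},\qquad\gamma_b=(\omega_b\Omega)^{-1/2},\qquad\epsilon_M=\max_b\omega_b/M.$$

Then $\sum_b\gamma_b^2=1$. As $M\to\infty$, we have $\Omega\sim\log M/(\pi d)$ and $\epsilon_M\to0$.

The components of all the $f^b_J$ are continuous and mutually orthogonal, because a coarser one is affine on the support of a finer one. Their derivatives are also mutually orthogonal. Define

$$y_{J,b}=-\rho\int S_0\,(f^b_J)',\qquad w_{J,b}=-\rho\int S_0\,(|f^b_J|^2)',\qquad \bar a_{J,b}=\frac1{|J|}\int a_1f^b_J.$$

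Bessel's inequality gives the first and third of the bounds

$$\sum_{J,b}|J|\frac{|y_{J,b}|^2}{\omega_b^2}\le\|S_0\|^2,\qquad\sum_{J,b}|J|w_{J,b}^2\le C\|S_0\|^2,\qquad\sum_{J,b}|J||\bar a_{J,b}|^2\le1.\tag{A2}$$

The second follows from Lemma A2(ii) by duality. Indeed, $|J|(|f_J^b|^2)'$ is bounded, has mean zero on $J$, and is affine on its children.

*Step 2: the effort needed to offset the noise.* Fix $(J,b)$, omit these indices, and write $f=f_J^b$. Let

$$r(y)=(\ell^{0.8}+|y|^2)^{1/2},\qquad V(y,w)=r(y)-\frac{w}{2r(y)}.$$

For a Lipschitz function $g$, we have $-\int\zeta_1g'=B_1\delta_1(g(U_1)-\int g)$. Also, $\int f=0$ and $\int ff^{\top}=|J|\,\mathrm{Id}$. Stationarity and (A1) therefore give

$$\phi\,\mathbb E\int a_1\big[V(y+f,\,w+|f|^2-d|J|)-V(y,w)\big]=\mathbb E\big[V(y/\rho,w/\rho)-V(y,w)\big].$$

The right-hand side is at most $C(1-\rho)\mathbb E(|y|+|w|)$.

Write $r=r(y)\ge\ell^{0.4}$. By Taylor's formula, the bracket on the left equals

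$$\frac{y\cdot f}{r}+\frac{d|J|}{2r}-\frac{(y\cdot f)^2}{2r^3}+\frac{w\,y\cdot f}{2r^3}+O\big(\ell^{-0.8}+|w|\ell^{-1.2}\big)\mathbb 1_J,$$

since the two terms $\pm|f|^2/(2r)$ cancel. Now use $\int a_1=p$, $\int a_1(y\cdot f)^2\le|J|r^2$ and $1/H\le|J|/\ell^2$. We obtain

$$\mathbb E\Big[\frac{y\cdot\bar a}r+\frac{pd-1}{2r}\Big]\le C\,\mathbb E\Big[\frac{1+|w||\bar a|}{\ell^{0.8}}+\frac{|w|}{\ell^{1.2}}+\frac{|y|+|w|}{\ell^2}\Big].$$

Multiply by $\gamma_b|J|$ and sum. By (A2), Cauchy–Schwarz and $\sum_J|J|=\ell$,

$$\frac{pd-1}2\sum_{J,b}|J|\,\mathbb E\frac{\gamma_b}{r_{J,b}}\le\mathbb E\int a_1g+O(\ell^{0.3}),\qquad g=-\sum_{J,b}\gamma_b\frac{y_{J,b}\cdot f^b_J}{r_{J,b}}.\tag{A3}$$

*Step 3: the effort available.* Fix the past. Let $g_j$ be the part of $g$ from level $j$. It is bounded by a constant, and on each cell of level $j$ it has mean zero and mean square at most one. Let $\bar g_j$ be its average on cells of level $j+1$, and put $\bar g=\sum_j\bar g_j$. Since $\|g_j-\bar g_j\|\le M^{-j-1}\|g_j'\|\le\epsilon_M$, Lemma A2(ii) gives $\|g-\bar g\|\le\epsilon_M\sqrt{5\ell}$.

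Under Lebesgue measure, the $\bar g_j$ are bounded martingale differences with conditional variances at most one. Add predictable multiples of independent signs to make these variances equal to one. Jensen's inequality and the martingale central limit theorem, with uniform integrability from the second moment, give

$$\int(\ell^{-1/2}\bar g+z_p)_+\le\int_{\mathbb R}(s+z_p)_+\,d\Phi(s)+o(1)=I_p+pz_p+o(1).$$

The error is uniform, since the limit theorem applies along any sequence of such martingales. As $0\le a_1\le1$ and $\int a_1=p$, it follows that

$$\int a_1g\le\sqrt\ell\,\big(I_p+\sqrt5\,\epsilon_M+o(1)\big).\tag{A4}$$

*Step 4: conclusion.* Apply Hölder's inequality to $(\gamma_b/\omega_b)^{2/3}=(\gamma_b/r)^{2/3}(r^2/\omega_b^2)^{1/3}$. With (A2), this gives

$$\ell^{3/2}\Omega\le\Big(\sum_{J,b}|J|\,\mathbb E\frac{\gamma_b}{r_{J,b}}\Big)\big(\|S_0\|_*^2+C\ell^{1.8}\big)^{1/2}.$$

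Combining this with (A3) and (A4), we find

$$\frac{\|S_0\|_*}{\log H}\ge\frac{(pd-1)\Omega}{2(I_p+\sqrt5\,\epsilon_M)\log M}-o(1).$$

Let $M\to\infty$ and then $d\to\infty$. $\square$

**Lemma A4.** *For every large $N$, there is a $p$-rule such that, for all $0\le s<t$,*

$$\|Z_t\|_*\le(1+o(1))L(N)+\sqrt{t/N},\qquad\|Z_t-Z_s\|_*\le(\sqrt2+o(1))L(N)+\sqrt{(t-s)/N}.$$

*The terms $o(1)$ tend to zero as $N\to\infty$ and do not depend on $s,t$. Moreover, for each $N$,*

$$\sup_{t,u}\Big|\sum_{i\le t}(\mathbb Ea_i(u)-p)\Big|<\infty.$$

**Proof of Lemma A4.** Fix $M$ and $\vartheta\in(0,1/8)$, and let $\ell=\lceil\log N/\log M\rceil$. Constants may depend on $p,M,\vartheta$. A quantity is called *negligible* if it is $O(\ell^{-A})$ for every $A$, uniformly in all indices. An event is negligible if its probability is. At level $j$, a *block* means $M^j$ consecutive times.

*Step 1: the rule.* For $s\in\mathbb R$ and $0\le\tau\le1-\vartheta$, let

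$$G(s,\tau)=\vartheta p+(1-\vartheta)\,\Phi\Big(\frac{z_p+s}{\sqrt{1-\tau}}\Big).$$

This function has bounded derivatives and takes values in $[\vartheta p,1-\vartheta q]$. It satisfies $G_\tau+\frac12G_{ss}=0$ and $G(0,0)=p$. Set

$$\sigma=G_s(0,0)=(1-\vartheta)I_p,\qquad\alpha=\frac{2\sigma^2(1-4\vartheta)}{\ell p\Lambda},\qquad\gamma=\frac{\vartheta pq}{8M}.$$

For each cell $J$ of level $j<\ell$ and each $k<M$, write $e_{J,k}=(e_k)_J$ and

$$A_{J,k}(t)=\sum_{i\le t}\delta_ie_{J,k}(U_i)=v_{J,k}(t)+w_{J,k}(t).$$

The main part $v$ starts at zero and is updated by (A6) below. The residual $w$ is defined by this identity.

At time $t$, for $u$ in the level-$j$ cell $J$, put

$$g_j=-\frac\alpha\sigma\sum_k\lambda_kv_{J,k}(t-1)e_{J,k}(u),\qquad b_j=-\frac\gamma\ell\sum_k\operatorname{sgn}(w_{J,k}(t-1))\,e_{J,k}(u),$$

where $\operatorname{sgn}0=0$. Starting from $s_0=\tau_0=0$ and $a^0=p$, define

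$$\iota_j=\mathbb 1\{\tau_j\le1-2\vartheta\},\qquad\sigma_j=\iota_jG_s(s_j,\tau_j),$$

$$s_{j+1}=s_j+\iota_jg_j,\qquad\tau_{j+1}=\tau_j+\iota_jg_j^2,\qquad a^{j+1}=a^j+\sigma_jg_j+b_j.$$

All these quantities depend on $(t,u)$. The rule uses $a_t=a^\ell$. Since $\sigma_j$ is constant on cells of level $j$, the function $a^j$ is the average of $a_t$ on those cells. In particular, $\int a_t=p$. Furthermore,

$$\bar a_{J,k}:=\frac1{|J|}\int a_te_{J,k}=-\alpha\lambda_k\frac{\sigma_j}\sigma v_{J,k}(t-1)-\frac\gamma\ell\operatorname{sgn}w_{J,k}(t-1).\tag{A5}$$

Omitting $(J,k)$, let $\kappa=\alpha\lambda_k|J|$, $\chi_t=\delta_t\mathbb 1_J(U_t)$ and $\xi_t=\chi_t(e_{J,k}(U_t)-\bar a/a^j)$. The update is

$$v(t)=(1-\kappa)v(t-1)+\xi_t',\qquad\xi_t'=\xi_t\,\mathbb 1\{|v(t-1)|\le\ell^{0.51}\}.\tag{A6}$$

We check by induction on $t$ that the rule is well defined for large $\ell$. We have $|\xi_t|\le3$, so $|v|\le\ell^{0.51}+3$ and $|g_j|\le C\ell^{-0.49}$. Taylor's formula and the heat equation yield

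$$G(s_j,\tau_j)=p+\sum_{i<j}\sigma_ig_i+O(\ell^{-0.47}),\qquad G_s(s_j,\tau_j)=\sigma+\sum_{i<j}\iota_iG_{ss}(s_i,\tau_i)g_i+O(\ell^{-0.47}).\tag{A7}$$

Also, $\sum_j|b_j|\le\vartheta pq/4$. Hence $\vartheta p/2\le a^j\le1-\vartheta q/2$, as required.

*Step 2: revealing one level at a time.* We can generate the process as follows. Draw independent Bernoulli$(p)$ variables $\delta_t$. Then draw the successive cells of $U_t$, using independent uniform variables $\varpi_{t,j}$. Within a cell of level $j$, the next cell has relative density $a^{j+1}/a^j$ if $\delta_t=1$, and $(1-a^{j+1})/(1-a^j)$ otherwise. Within its cell of level $\ell$, the point is uniform.

Let $\mathcal T_j$ be generated by the $\delta_t$ and the $\varpi_{t,i}$ with $i<j$, at **all** times $t\ge1$. The variables of cells of levels less than $j$ are $\mathcal T_j$-measurable. So are $a^j,s_j,\tau_j$ and the indicators $\chi_t$ of level $j$. Given $\mathcal T_j$, the sequences $\xi_t$ and $\xi'_t$ of a level-$j$ cell are martingale differences in $t$. In particular, $\mathbb E(v(t)\mid\mathcal T_j)=0$.

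For a bounded $\mathcal T_j$-measurable sequence $(c_t)$, set $\bar c_t=\sum_{i>t}\kappa(1-\kappa)^{i-t-1}c_i$. The relation $\bar c_{t-1}=\kappa c_t+(1-\kappa)\bar c_t$ and (A6) give

$$\sum_{s<i\le t}\kappa c_iv(i-1)=\bar c_sv(s)-\bar c_tv(t)+\sum_{s<i\le t}\bar c_i\xi_i'.\tag{A8}$$

The last sum is a martingale given $\mathcal T_j$.

*Step 3: coarser levels average out.* Fix $u$, levels $i<j$ and a block of level $j$. The expected number of points of this block in the level-$i$ cell of $u$ is $M^{j-i}$. Let $(c_t)$ be bounded and $\mathcal T_i$-measurable. By (A8), the block average of $c_tg_i(t,u)$ has $L^2(\mathbb P)$ norm at most $C\ell M^{(i-j)/2}$.

These norms have a negligible sum over $i<j-\log^2\ell$. The other levels $i<j$ contribute $O(\ell^{-0.49}\log^2\ell)$ deterministically. Apply this to the two sums in (A7). Outside a negligible event, the block averages satisfy

$$\operatorname{av}a^j\le p(1+\vartheta/2),\qquad|\operatorname{av}G_s(s_j,\tau_j)-\sigma|\le\ell^{-0.45}.\tag{A9}$$

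*Step 4: the variance of the main part.* Let $Q=\sum_{i\le t}(1-\kappa)^{2(t-i)}\chi_i$. In the ordinary time filtration, $\chi_i$ has conditional mean $|J|a^j$. Divide time into blocks backwards from $t$. Use (A9) on the complete blocks among the last $\ell^2$, and use $a^j\le1$ elsewhere. Outside a negligible event, the compensator of $Q$ is then at most $p(1+\vartheta/2)/(2\alpha\lambda_k)+O(1)$.

The martingale part of $Q$ has bounded increments and predictable variance $O(\ell)$. By Bernstein's inequality for martingales, it exceeds $\ell^{0.6}$ with negligible probability. Thus, the $\mathcal T_j$-measurable event $\{Q\le p(1+3\vartheta/4)/(2\alpha\lambda_k)\}$ has a negligible complement. Since $a^{j+1}/a^j=1+O(\ell^{-0.49})$, on this event

$$\mathbb E\big(v_{J,k}(t)^2\mid\mathcal T_j\big)\le\frac{p(1+\vartheta)}{2\alpha\lambda_k}.\tag{A10}$$

Azuma's inequality, given $\mathcal T_j$, also shows that $\{|v(t)|>\ell^{0.51}\}$ is negligible.

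*Step 5: the average gain is $\sigma$.* In this step and the next, let $u$ be uniform and independent of the process, and let $J$ be its cell of level $j$. Probabilities and expectations include this choice. By (A10), outside a negligible event,

$$\mathbb E(g_j^2\mid\mathcal T_j,J)\le\frac{\alpha p(1+\vartheta)\Lambda}{2\sigma^2}\le\frac{1-3\vartheta}\ell.$$

Moreover, $g_j^2\le C\ell^{-0.98}$. Azuma's inequality, now across levels, shows that $\{\sum_jg_j^2>1-2\vartheta\}$ is negligible at each time. Hence so is $\{\iota_j=0\}$.

Take $c_t=1-\sigma_j(t,u)/\sigma$. By Markov's inequality and (A9), its average over any given block is $O(\ell^{-0.45})$ outside a negligible event. Fix a block and apply this to the next $\ell^2$ blocks. For $t$ in the fixed block, the weights defining $\bar c_t$ vary by a factor $1+O(1/\ell)$ within each of these blocks. All other times have total weight $O(1/\ell)$. Therefore, outside a negligible event,

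$$\max_{t\text{ in the block}}|\bar c_t|\le C\ell^{-0.45}.\tag{A11}$$

*Step 6: the residual.* From (A5) and (A6),

$$w(t)-w(t-1)=\eta_t+\kappa c_tv(t-1)-\frac{\gamma|J|}\ell\operatorname{sgn}w(t-1),\qquad\eta_t=\xi_t-\xi'_t+\Big(\frac{\chi_t}{a^j}-|J|\Big)\bar a .$$

The $\eta_t$ are martingale differences in the ordinary time filtration.

The number of points of a block that fall in $J$ is binomial with mean one, so each of its moments is bounded. By Step 4, the number of times in the block with $\xi_t\ne\xi'_t$ has negligible mean. Also, $|\bar a|\le C\ell^{-0.49}$. Together with (A11), this shows that the sums of $\eta_t^2$ and of $(\bar c_t\xi_t')^2$ over a block have $L^3(\mathbb P)$ norm $O(\ell^{-0.9})$.

Fix $t$. For an integer $T\ge1$, let

$$\Gamma_T=\max_{(t-TM^j)_+\le s\le t}\Big|\sum_{s<i\le t}\big(\eta_i+\kappa c_iv(i-1)\big)\Big|.$$

Use (A8), and apply the Burkholder–Davis–Gundy inequality to each of the two martingales in its own filtration. Bound the boundary terms by (A11) and $|v|\le\ell^{0.51}+3$. For $T\ge T_0:=\lceil\ell^{1.4}\rceil$, we get

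$$(\mathbb E\Gamma_T^6)^{1/6}\le C\big(\ell^{-0.45}T^{1/2}+\ell^{0.06}T^{1/6}\big)\le C\ell^{-0.4}T^{1/2}.$$

The increments of $w$ are bounded. Considering the last time at which $w$ acquired its present sign gives

$$|w(t)|\le C+\Gamma_{T_0}+\sup_{T=2^iT_0,\ i\ge0}(\Gamma_{2T}-\gamma T/\ell)_+.$$

Since $(\Gamma-a)_+^2\le\Gamma^6/a^4$ for $a>0$, we conclude that

$$\sum_{J\text{ of level }j}|J|\,\mathbb Ew_{J,k}(t)^2\le C\ell^{-0.8}T_0+C\ell^{1.6}/T_0\le C\ell^{0.6}.\tag{A12}$$

*Step 7: adding the levels.* Expanding in the basis $e_{J,k}$ gives

$$Z_t=\sum_{j<\ell}\big(\mathcal V_j(t)+\mathcal W_j(t)\big)+\mathcal R_t,$$

where $\mathcal V_j=\sum v_{J,k}(\psi_k)_J$ and $\mathcal W_j=\sum w_{J,k}(\psi_k)_J$, the sums being over $k$ and the cells of level $j$. Since $a_t$ is constant on cells of level $\ell$, the remainder is an $L^2(0,1)$-valued martingale. Each of its increments is bounded by one and supported on one such cell. Thus, $\|\mathcal R_t-\mathcal R_s\|_*^2\le(t-s)/N$.

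Given $\mathcal T_j$, the evolution in a level-$j$ cell is invariant under reversing the order of its children. This reversal multiplies the $k$th coordinates by $(-1)^k$. Hence $\mathbb E(w_{J,k}\mid\mathcal T_j)=0$ for odd $k$, while $\int\psi_k=0$ for even $k$. It follows that $\mathbb E(\mathcal W_j\mid\mathcal T_j)$ has mean zero on cells of level $j$.

For $i<j$, the function $\mathcal W_i$ is $\mathcal T_j$-measurable. Lemma A2(ii) therefore gives

$$|\mathbb E\langle\mathcal W_i,\mathcal W_j\rangle|\le M^{i+1-j}\|\mathcal W_i\|_*\|\mathcal W_j\|_*.$$

By (A12), $\|\sum_j\mathcal W_j(t)\|_*^2=O(\ell^{1.6})=o(\log^2N)$.

The $\mathcal V_j$ are orthogonal across levels, even at different times, because $\mathbb E(\mathcal V_j(t)\mid\mathcal T_j)=0$. By (A10),

$$\Big\|\sum_j\mathcal V_j(t)\Big\|_*^2\le\frac{\ell p(1+\vartheta)\Lambda}{2\alpha}+o(1)=\frac{1+\vartheta}{1-4\vartheta}\Big(\frac{p\ell\Lambda}{2\sigma}\Big)^2+o(1).$$

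Twice this bound holds for the increment from $s$ to $t$, since $\mathbb E[v(t)v(s)]=(1-\kappa)^{t-s}\mathbb Ev(s)^2\ge0$. Let $M\to\infty$ and $\vartheta\to0$ sufficiently slowly with $N$. Then $\ell\Lambda\sim(\log N)/\pi$ and $\sigma\to I_p$, which proves both inequalities of the lemma.

Finally, $\sum_{i\le t}(\mathbb Ea_i-p)=\sum_{J,k}\mathbb EA_{J,k}(t)\,e_{J,k}/|J|$. This finite sum is bounded in $t$ by (A12) and the bound on $v$. $\square$

**Proof of Theorem 1.** For the first assertion, write $\mathbb E\langle\zeta_0,\zeta_k\rangle=\int_{-\pi}^\pi\cos(k\theta)\,\nu(d\theta)$, where $\nu$ is a finite positive measure. Then

$$\|Z_m\|_*^2=\int\frac{1-\cos m\theta}{1-\cos\theta}\,d\nu,\qquad\|S_0\|_*^2=\int\frac{d\nu}{(1-\rho)^2+2\rho(1-\cos\theta)}.$$

Let $\Delta=\Delta_n$ and $y=\Delta|\sin(\theta/2)|$. For $\theta\ne0$, the average of $1-\cos m\theta$ over $n\le m<n+\Delta$ is at least

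$$1-|\sin(\Delta\theta/2)|/y\ \ge\ \max\{1-1/y,\ c\min(1,y^2)\}.$$

Given $\varepsilon\in(0,1)$, choose a large constant $A$ and put $\rho=1-A/\Delta$. Consider separately $y\ge2/\varepsilon$ and $y<2/\varepsilon$. For large $n$, the last maximum is at least $4(1-\varepsilon)y^2/(A^2+4\rho y^2)$ in both cases. Comparing the integrands, by continuity at $\theta=0$, gives

$$\frac1\Delta\sum_{n\le m<n+\Delta}\|Z_m\|_*^2\ge2(1-\varepsilon)\|S_0\|_*^2.$$

Here $H=\phi_n\Delta/A$, so $\log H\sim\log N$. Lemmas A3 and A1 prove the first assertion.

For the second, let $\varphi_k(u)=\sqrt2\cos(\pi ku)$ and $x_k=\sum_{i=1}^nB_i\delta_i\varphi_k(U_i)$. Then $\|Z_n\|^2=\sum_{k\ge1}x_k^2/(\pi k)^2$. Put $\alpha_k=(\mathbb E\langle a_1,\varphi_k\rangle^2)^{1/2}$, so that $\sum_k\alpha_k^2\le pq$.

Each summand of $x_k$ has a predictable part with $L^2(\mathbb P)$ norm $\phi_n\alpha_k$. By (M3), its innovation has variance $\phi_np-\phi_n^2\alpha_k^2\ge\phi_np^2$. The last $T$ innovations are orthogonal to the first $n-T$ summands. Hence, for $T\le n$,

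$$(\mathbb Ex_k^2)^{1/2}+T\phi_n\alpha_k\ge p\sqrt{T\phi_n}.$$

For $k\le\sqrt N$, take $T=\lceil ck\log N/\phi_n\rceil$ with $c=p^2/8$. For large $N$, Minkowski's inequality gives

$$\|Z_n\|_*\ge\frac{\log N}\pi\big(p\sqrt{c/2}-2c\sqrt{pq}\big)\ge\frac{p^2\log N}{8\pi}.$$

Lemma A1 completes the proof. $\square$

**Proof of Theorem 2.** Write $N_k=n_k\phi_{n_k}$. By (C2), we can choose $n_k$ in the given set such that $h_{n_k}$ decreases and $2n_k\phi_{n_{k+1}}\le N_k^{-4}$. Define the shells

$$\mathcal S_k=\{x':h_{n_{k+1}}<d_{\mathcal E}(x,x')\le h_{n_k}\}.$$

Start from independent copies $(X_i,Y_i)$, $i\in\mathbb Z$. If $X_i$ lies in no shell, draw $\delta_i$ independently with success probability $p$.

For shell $k$, divide time into periods of length $P_k$, with an independent uniform phase. Each period has a main part of length $P_k-T_k$ and a final part of length $T_k$. During the main part, apply the rule of Lemma A4 for $N_k$, started afresh, to the successive $U_i$ with $X_i\in\mathcal S_k$.

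Let $E_k(u)$ be the sum, over the times of the main part, of the expected acceptance function in force, minus $p$. The visit times are independent of the $U_i$. Thus, if $K'$ is the number of visits during the main part,

$$\mathbb P(X\in\mathcal S_k)\,E_k(u)=\mathbb E\sum_{i\le K'}(a_i(u)-p),$$

with $K'$ independent of the rule. By Lemma A4, $|E_k|\le C_k$ for a constant that does not depend on the length of the main part. Also, $\int E_k=0$.

Choose $T_k>C_k/\min(p,q)$, and use the acceptance function $p-E_k/T_k$ during the final part. Then choose the $P_k$ to be distinct primes exceeding $(2n_k+T_k)N_k^4$.

The resulting sequence is stationary. It is a factor of the product of a Bernoulli shift and the ergodic rotation on $\prod_k\mathbb Z/P_k\mathbb Z$, so it is ergodic. Condition (M1) holds by construction, and (M2) holds because every acceptance function has integral $p$. For each shell, the acceptance function at time $i$ is independent of $(X_i,U_i)$. After averaging over the phase, its expectation is identically $p$. This proves (M3).

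Let $n=n_k$ and $m\le2n_k$. With probability at least $1-2N_k^{-4}$, the times $1,\dots,m$ lie in one main part and all their visits to the ball of radius $h_n$ fall in $\mathcal S_k$. This event depends only on the phase and the covariates. Condition on these and apply Lemma A4. The complementary event contributes $O(1)$ to $\|Z_m\|_*^2$, by Cauchy–Schwarz and $\mathbb ED_m^4=O(N_k^4)$. Therefore,

$$\max_{m\le2n_k}\|Z_m\|_*\le(\sqrt2+o(1))L(N_k).\tag{A13}$$

Lemma A1 gives the result. $\square$

**Proof of Corollary 2.** Use the preceding mechanism along $n=n_k$. Neither its construction nor (A13) requires (C3). The function $Z_n$ vanishes at $0$ and $1$, jumps upwards, and has slope $-D_n$ between jumps. Hence $\sup|Z_n|^3\le3D_n\|Z_n\|^2$, and $Z_n(u)=o_{\mathbb P}(\sqrt N)$.

Replacing $\mathbb 1\{Y_i\le y\}$ by $\mathbb 1\{U_i\le u\}$ changes the numerator of the estimator by $O_{\mathbb P}(Nh_n^\beta)=o_{\mathbb P}(\sqrt N)$. With probability tending to one, all visits to the ball lie in $\mathcal S_k$.

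Given the shell labels, the $U_i$ and the $\delta_i$, the weights of the visits to $\mathcal S_k$ are independent and identically distributed. Their mean $\bar W$ tends to $M_1$, and their variance tends to $M_2-M_1^2$. We have

$$\sum_{i\le n}\delta_iW_i(\mathbb 1\{U_i\le u\}-u)=\bar WZ_n(u)+\sum_{i\le n}\delta_iB_i(W_i-\bar W)(\mathbb 1\{U_i\le u\}-u).$$

Furthermore, $\sum_{i\le n}\delta_iB_i(\mathbb 1\{U_i\le u\}-u)^2=u(1-u)D_n+(1-2u)Z_n(u)$. By the conditional Lindeberg theorem, the displayed expression divided by $\sqrt{pN}$ converges to $\mathcal N(0,(M_2-M_1^2)u(1-u))$. The denominator of the estimator is $pN(M_1+o_{\mathbb P}(1))$. $\square$

**Proof of Theorem 3.** The asserted asymptotic value is $L(N)^2$, so the upper bound follows from Lemma A4.

For the lower bound, take any $p$-rule and put $R=\max_{t\le N}\|Z_t\|_*$. Concatenate independent runs of length $N$, with a uniform phase. This gives a stationary sequence satisfying (A1) with $\phi=1$.

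Let $\widetilde Z_t$ be the partial sum in the current run, reset to zero when the run ends. Then $\|\widetilde Z_t\|_*\le R$ and $\zeta_t=\widetilde Z_t-\widetilde Z_{t-1}+\Xi_t$. Here $\Xi_t$ is the total of a run ending at $t$, and it is zero if no run ends then.

Take $1-\rho=(\log N)/N$. Since $|1-e^{i\theta}|\le\rho^{-1/2}|1-\rho e^{i\theta}|$, the differences $\widetilde Z_t-\widetilde Z_{t-1}$ contribute at most $\rho^{-1/2}R$ to $\|S_0\|_*$. Given that the last run ended $i$ steps ago, the terms $\Xi_t$ contribute a function of norm at most $R\rho^i/(1-\rho^N)$. The mean square of this bound over $0\le i<N$ is $o(1)R^2$.

Thus, $\|S_0\|_*\le(1+o(1))R$. Lemma A3, with $H=N/\log N$, gives $R\ge(1-o(1))L(N)$. $\square$
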